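\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathrm{SM}}}
\newcommand{\gs}{\gamma^{\star}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\og}{\overline{\gamma}}
\allowdisplaybreaks

\begin{document}

\title[Global convergence of Jacobi-like risk-sensitive RVI]
{Global convergence and the optimal step-size bound for Jacobi-like relative value iteration in ergodic risk-sensitive control}
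\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anugu, Pang and Sassone recently introduced Jacobi-like and Gauss-Seidel-like relative value iteration (RVI) algorithms for ergodic risk-sensitive control of finite Markov chains. Their convergence theorem restricts the initial cost estimate, and its step-size bound and rate both deteriorate with the initial error. We prove that both algorithms converge from every initial condition when the step-sizes $\gamma_k$ have a divergent sum and do not exceed an explicit number $\gs(N)\sim\kappa_0N^{-2}$. Here $\kappa_0=0.6476\ldots$, and $N$ bounds the mean hitting times of the reference state for the twisted chain. After a transient, which we bound polynomially for step-sizes bounded away from zero, the error contracts by the factor $1-\gamma_k$ in each iteration. Irreducibility is not needed. The constant $\kappa_0$ is optimal for both algorithms: with any larger constant, a periodic step-size sequence can make the iterates unbounded. We also give a step-size rule that uses no knowledge of the model and always yields geometric convergence.
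\end{abstract}

\keywords{Ergodic risk-sensitive control, Markov chains, relative value iteration, global convergence, optimal step-size bound}
\maketitle

\section{Introduction}

Risk-sensitive control evaluates a policy through an exponential moment of its accumulated cost, so that fluctuations are penalized along with the mean; see \cite{BJ24,BB23} for surveys of the theory and its applications. For a controlled Markov chain $X$ on $\{1,\dots,n\}$ with running cost $c$ and sensitivity $\delta>0$, the ergodic risk-sensitive control (ERSC) problem asks for a policy $U$ that minimizes
\begin{equation}\label{eq-cost}
\limsup_{T\to\infty}\frac1{\delta T}\log\EE_i^U\Big[e^{\delta\sum_{t=0}^{T-1}c(X_t,U_t)}\Big].
\end{equation}
An optimal policy can be read off from a solution $(V^*,\lambda^*)$ of the multiplicative Bellman equation, and the computational task is to find this pair.

Anugu, Pang and Sassone \cite{APS26} proposed two relative value iteration (RVI) algorithms for this task, modeled on the average cost algorithms of Bertsekas \cite{Ber98}. An iteration makes one Jacobi or Gauss-Seidel sweep over the value function $V^k$, treating the reference state $n$ as terminal. It then corrects the cost estimate by
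\[
\lambda^{k+1}=\lambda^k+\delta^{-1}\gamma_k\log V^{k+1}(n).
\]
Their main result \cite[Theorem 2.2]{APS26} asserts geometric convergence when the chain is irreducible under all stationary policies, $\lambda^*\le\lambda^0\le\max c$, and the step-sizes $\gamma_k$ are small enough. The step-size bound produced by their proof decays at least exponentially in $\|\log V^0-\log V^*\|_\infty$, and their rate degenerates as this error grows. The theorem therefore leaves open whether any fixed step-size works for all initial conditions.

We show that the answer is yes, and we identify the optimal step-size bound. Let $N\ge3$ bound the mean time needed to reach $n$ under the transition probabilities twisted by $V^*$, and put
\begin{equation}\label{eq-gs}
\gs(N)\doteq\max_{0<\rho<1}\frac{(1-\rho)^2}{\rho\,(\rho^{-N}-1)},
\qquad
\kappa_0\doteq\max_{t>0}\frac{t^2}{e^t-1}=0.6476\ldots.
\end{equation}
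Then $\kappa_0/N^2\le\gs(N)\le\kappa_0/(N^2-1)$. Our results, for both algorithms, are as follows.
\begin{enumerate}
\item[(a)] If $\gamma_k\le\gs(N)$, then the iterates converge from every initial condition if and only if $\sum_k\gamma_k=\infty$. In that case the error is $O\big(\prod_{j<k}(1-\gamma_j)\big)$. The initial condition affects only the length of a transient, which we bound polynomially when $\inf_k\gamma_k>0$. In place of irreducibility, we assume only that the Bellman equation has a solution and that $n$ is accessible under every stationary policy (Theorem~\ref{thm-main}).
\item[(b)] The largest step-size bound that is valid for all models with parameter $N$ is $(\kappa_0+o(1))N^{-2}$ as $N\to\infty$. For the Jacobi-like algorithm, its right limit at each integer $N\ge3$ is exactly $\gs(N)$ (Theorem~\ref{thm-sharp}).
\item[(c)] A step-size rule that uses only the computed iterates gives geometric convergence for every such model and every initial condition (Corollary~\ref{cor-adaptive}).
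\end{enumerate}

The obstacle to a global result is that a sweep is not a uniform contraction. If $\lambda$ is held sufficiently far below $\lambda^*$, the sweep may have no fixed point, and the values then grow without bound. Starting above $\lambda^*$ does not by itself avoid this region, because the correction of $\lambda^k$ acts with a delay and can undershoot. We therefore do not follow the fixed points of the sweep, as is done in \cite{APS26,Ber98}. Instead, we trap $V^k/V^*$ between convex and concave functions of the mean hitting time. One family of such barriers shows that, for $\gamma_k\le\gs(N)$, the undershoot of $\delta\lambda^k$ is eventually less than $1/N$, however large the preceding overshoot was. In that range the oscillations die out. Above the threshold, the undershoot can be proportional to the overshoot, and the exponential criterion can amplify it into divergence.

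\subsection{Literature review}
RVI for the average cost criterion goes back to White \cite{Whi63}. Its multiplicative version was analyzed in \cite{BHP99,BM02,CM03}. Geometric rates are also known for damped RVI in entropy games \cite{AGNT23}, for risk-sensitive modified policy iteration \cite{MMS25}, and for RVI for diffusions \cite{AP26}. Those methods are different from the two studied here, and we make no comparison of speed with them. The closest works are \cite{APS26}, described above, and \cite{Ber98}, which proves geometric convergence for small step-sizes in the risk-neutral case, where the sweep is a global contraction. We know of no earlier global convergence theorem or optimal step-size bound for the algorithms of \cite{APS26}.

Several ideas in our proofs come from elsewhere. Twisted kernels are standard in risk-sensitive control \cite{BM02}, and weights built from hitting times are standard for stochastic shortest path problems; see \cite{Ber98}. Bounding each overshoot by the preceding undershoot, and conversely, is Wright's method for delay equations \cite{Wri55,LTT03}. For integer $N$, the number $\gs(N)$ is the threshold for the existence of positive solutions of a linear delay difference equation, and Step~1 of Section~\ref{sec-sharp} is a classical oscillation argument; see \cite{PS90}. The scaling limit in that section is the recession function of nonlinear Perron--Frobenius theory \cite{GG04}. Lowering a gain until an error decays is familiar from adaptive integral control \cite{LR00}, and heuristic rules of this type are used in \cite{Ber98,APS26}.

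\subsection{Organization of the paper}
Section~\ref{sec-prelim} describes the model and the algorithms and states the results. Section~\ref{sec-prop} develops the estimates for the error recursion. Section~\ref{sec-proof} proves global convergence, and Section~\ref{sec-sharp} proves that the step-size bound is optimal. Section~\ref{sec-conclude} lists some open questions. Two elementary lemmas are proved in the Appendix.

\subsection{Notation}
For real $t$, let $t^+\doteq\max\{t,0\}$ and $t^-\doteq\max\{-t,0\}$. Functions on the state space are identified with vectors. Inequalities, quotients and scalar functions act on them componentwise. The supremum norm is $\|\cdot\|_\infty$, and $\mathbf 1$ is the vector of ones. Given step-sizes $\gamma_k\in(0,1)$, we write $\pi_k\doteq\prod_{j=0}^{k-1}(1-\gamma_j)$, with $\pi_0=1$.

\section{RVI algorithms and their global convergence}\label{sec-prelim}

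\subsection{ERSC problem}
The state space is $S=\{1,\dots,n\}$. In state $i$ the controls form a compact metric space $\bU(i)$. The control $u\in\bU(i)$ costs $c(i,u)\in\RR$ and leads to state $j$ with probability $p(i,j,u)$. The set of stationary Markov policies is $\Usm\doteq\prod_i\bU(i)$.

\begin{assumption}\label{as-main}\leavevmode
\begin{enumerate}
\item[(i)] Each $c(i,\cdot)$ and each $p(i,j,\cdot)$ is continuous.
\item[(ii)] Under every $v\in\Usm$, state $n$ is accessible from every state.
\item[(iii)] There are $\lambda^*\in\RR$ and $V^*:S\to(0,\infty)$ with $V^*(n)=1$ such that
\begin{equation}\label{eq-bellman}
e^{\delta\lambda^*}V^*(i)=\min_{u\in\bU(i)}\Big[e^{\delta c(i,u)}\sum_{j\in S}p(i,j,u)V^*(j)\Big],\qquad i\in S.
\end{equation}
\end{enumerate}
\end{assumption}

By iterating \eqref{eq-bellman}, one sees in the usual way that $\lambda^*$ is the optimal value of \eqref{eq-cost}. If (i) holds and the chain is irreducible under every $v\in\Usm$, then (iii) holds by \cite[Theorem 3.1]{CF02}; see also \cite[Theorem 2.1]{APS26}. Thus Assumption~\ref{as-main} is implied by the assumption of \cite{APS26}, and it also allows transient states.

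\subsection{The RVI algorithms}
Start from any $V^0:S\to(0,\infty)$ and any $\lambda^0\in\RR$. Both algorithms of \cite{APS26} compute
\begin{equation}\label{eq-alg}
\begin{aligned}
V^{k+1}(i)&=\min_{u\in\bU(i)}\Big[e^{\delta(c(i,u)-\lambda^k)}\sum_{j\in S}p(i,j,u)V^{k,i}(j)\Big],\qquad i=1,\dots,n,\\
\lambda^{k+1}&=\lambda^k+\delta^{-1}\gamma_k\log V^{k+1}(n),
\end{aligned}
\end{equation}
where $V^{k,i}(n)\doteq1$.\footnote{The operators in \cite{APS26} are printed with the exponent $\delta c-\lambda$. We use $\delta(c-\lambda)$, the scaling for which $(V^*,\lambda^*)$ is a fixed point. The two versions agree for $\delta=1$, and otherwise differ by a rescaling of $\lambda^k$ and $\gamma_k$.} They differ in the other entries of $V^{k,i}$.

\smallskip\noindent
\textbf{Algorithm 1 (Jacobi-like).} Take $V^{k,i}(j)\doteq V^k(j)$ for $j<n$.

\smallskip\noindent
\textbf{Algorithm 2 (Gauss-Seidel-like).} Take $V^{k,i}(j)\doteq V^{k+1}(j)$ for $j<i$, and $V^{k,i}(j)\doteq V^k(j)$ for $i\le j<n$.

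\subsection{Main results}
Define the twisted transition probabilities and their largest mean hitting times by
\[
q(i,j,u)\doteq\frac{p(i,j,u)V^*(j)}{\sum_{l}p(i,l,u)V^*(l)},
\qquad
H(i)\doteq\sup_{v\in\Usm}\widetilde\EE_i^v[\tau_n].
\]
Here $\tau_n\doteq\min\{t\ge1:X_t=n\}$, and $\widetilde\EE^v_i$ refers to the chain with kernel $q$, policy $v$ and initial state $i$. The following standard fact is proved in the Appendix.

\begin{lemma}\label{lem-H}
Under Assumption~\ref{as-main}, $1\le H<\infty$, and $\sum_{j<n}q(i,j,u)H(j)\le H(i)-1$ for all $i\in S$ and $u\in\bU(i)$.
\end{lemma}

We describe the errors of the iterates by
\[
W^k\doteq V^k/V^*,\qquad x^k\doteq\log W^k,\qquad y_k\doteq\delta(\lambda^k-\lambda^*),\qquad
R\doteq\max\{1,\|x^0\|_\infty,|y_0|\}.
\]
With $\kappa\doteq0.7$, let
\begin{equation}\label{eq-L}
b_k\doteq\max_i\frac{x^k(i)^-}{H(i)},\qquad
d_k\doteq\max_i\frac{(W^k(i)-1)^+}{H(i)},\qquad
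L_k\doteq\max\{y_k^-+\kappa b_k,\ y_k^++\kappa d_k\}.
\end{equation}
Thus $b_k$ and $d_k$ are the least nonnegative numbers with $e^{-b_kH}\le W^k\le1+d_kH$.

\begin{theorem}\label{thm-main}
Let Assumption~\ref{as-main} hold, and let $N\ge\max\{3,\|H\|_\infty\}$ be a real number. Run Algorithm~1 or~2 with step-sizes $0<\gamma_k\le\gs(N)$.
\begin{enumerate}
\item[(i)] The iterates converge to $(V^*,\lambda^*)$ from every initial condition if and only if $\sum_k\gamma_k=\infty$.
\item[(ii)] If $\sum_k\gamma_k=\infty$, then for every initial condition there is $k_0$ such that, for all $k\ge k_0$, we have $L_{k+1}\le(1-\gamma_k)L_k$ and
\begin{equation}\label{eq-rate}
\|\log V^k-\log V^*\|_\infty+\delta|\lambda^k-\lambda^*|\le\prod_{j=k_0}^{k-1}(1-\gamma_j).
\end{equation}
\item[(iii)] If $\gamma_k\ge\ug>0$ for all $k$, then one can take $k_0\le C\,nR\,\ug^{-2}\log(NR)$, where $C$ is an absolute constant.
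\end{enumerate}
\end{theorem}

In particular, the constant step-size $\gs(N)$ gives the error bound $(1-\kappa_0/N^2)^{k-k_0}$. The factor $1-\gamma_k$ cannot be improved in general, since $y_{k+1}=(1-\gamma_k)y_k$ when $n=1$.

To show that the step-size bound is optimal, we use a cycle with one self-loop. For $n\ge3$ and $0\le\varepsilon<1$, let $\mathcal C(n,\varepsilon)$ be the model with a single control, $c\equiv0$, and
\[
p(n,1)=1,\qquad p(i,i+1)=1\ \ (i\le n-2),\qquad p(n-1,n-1)=\varepsilon=1-p(n-1,n).
\]
It is irreducible, with $V^*=\mathbf 1$, $\lambda^*=0$, $q=p$ and $\|H\|_\infty=n+\varepsilon/(1-\varepsilon)$. Formula \eqref{eq-gs} defines $\gs(N)$ for every $N>1$.

\begin{theorem}\label{thm-sharp}
Let $n\ge3$ and $0<\varepsilon<1$. Put $\ell\doteq n$ for Algorithm~1 and $\ell\doteq n-1$ for Algorithm~2, and let $\gs(\ell)<\og<1$. Then there are $\ug\in(0,\og)$, a periodic step-size sequence with values in $\{\ug,\og\}$, and an initial condition for $\mathcal C(n,\varepsilon)$ such that $\limsup_k\lambda^k=\infty$.
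\end{theorem}

For $r=1,2$, let $\Gamma_r(N)$ be the supremum of those $\og<1$ for which Algorithm~$r$ converges for all models satisfying Assumption~\ref{as-main} with $\|H\|_\infty\le N$, all initial conditions, and all step-size sequences in $(0,\og]$ that are bounded away from zero. For $N>3$, Theorem~\ref{thm-main}, together with Theorem~\ref{thm-sharp} for $n=\lceil N\rceil-1$ and small $\varepsilon$, gives
\[
\gs(N)\le\Gamma_r(N)\le\gs(\lceil N\rceil-r).
\]
Consequently,
\[
\lim_{N\to\infty}N^2\,\Gamma_r(N)=\kappa_0\quad(r=1,2),
\qquad
\lim_{N\downarrow n}\Gamma_1(N)=\gs(n)\quad(n=3,4,\dots).
\]

The number $N$ depends on $V^*$ and is usually unknown. Because the convergence is global, it can be dispensed with.

\begin{corollary}\label{cor-adaptive}
Let Assumption~\ref{as-main} hold, and run either algorithm from any initial condition.
\begin{enumerate}
\item[(i)] If $\gamma_k\in(0,1)$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, then $\|x^k\|_\infty+|y_k|=O(\pi_k)$.
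\item[(ii)] Put $\Delta_k\doteq\|\log V^{k+1}-\log V^k\|_\infty+|\log V^{k+1}(n)|$ and choose
\[
\gamma_k\doteq\frac1{m_k},\qquad m_0\doteq2,\qquad
m_{k+1}\doteq\begin{cases}m_k+1,&\text{if }\Delta_k>m_k\pi_k,\\ m_k,&\text{otherwise.}\end{cases}
\]
Then $\gamma_k$ is eventually constant, and $(V^k,\lambda^k)\to(V^*,\lambda^*)$ at a geometric rate.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~2.2 of \cite{APS26} includes the inequality $|\lambda^{k+1}-\lambda^*|\le c_\lambda|\lambda^k-\lambda^*|$ for $k\ge1$. This cannot hold as stated. For Algorithm~1 on $\mathcal C(3,0)$ with $\delta=1$, $x^0=(0,1,0)$ and $\lambda^0=0$, one finds $\lambda^1=\lambda^*=0$ and $\lambda^2=\gamma_1$. Our one-step contraction is therefore stated for the joint quantity $L_k$. We use no estimate from \cite{APS26}.
\end{remark}

\begin{remark}\label{rem-constant}
The order $N^{-2}$ is needed for Algorithm~1 even with a constant step-size. On $\mathcal C(n,0)$ the algorithm reduces to $y_{k+1}=y_k-\gamma\sum_{t=0}^{n-1}y_{k-t}$. For $\gamma=2\sin^2(\pi/(2n))\le\pi^2/(2n^2)$, this has the periodic solution $y_k=\cos(\pi k/n)$.
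\end{remark}

The proof of Theorem~\ref{thm-main} rests on three properties, which are established in the next section.
\begin{enumerate}
\item[(P1)] After a transient, $b_k\le4/(3N)$ whenever $y_k\le0$ (Proposition~\ref{prop-barrier}). The exact value of $\gs(N)$ matters only here.
\item[(P2)] A negative excursion of $y_k$ has depth at most $0.52$ times the value of $b_k$ at its start. The same holds for positive excursions and $d_k$ (Proposition~\ref{prop-excursion}).
\item[(P3)] Once $L_k\le1/(15N)$, it contracts by the factor $1-\gamma_k$ (Proposition~\ref{prop-local}).
\end{enumerate}
By (P1) and (P2), eventually $y_k^-\le\kappa/N$. We then bound $d_k$, $y_k^+$, $b_k$ and $y_k^-$ in turn, each by its predecessor. Every such round shrinks the bound on $y_k^-$ by a fixed factor, until (P3) applies.

\section{Properties of the error recursion}\label{sec-prop}

The hypotheses of Theorem~\ref{thm-main} are in force throughout this section. Let $\rho=e^{-\mu}$ attain the maximum that defines $\gs\doteq\gs(N)$, and set
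\[
\theta\doteq1-\frac1N,\qquad w(t)\doteq\frac{e^{\mu t}-1}{1-\rho}\quad(t\ge0),\qquad\nu\doteq\frac{Nw'(N)}{w(N)}.
\]
The function $w$ is convex and increasing, with $w(0)=0$ and $w(t)\ge t$. Direct substitution gives
\begin{equation}\label{eq-w}
1+w(t-1)=\rho w(t)\quad(t\ge1),\qquad\gs\rho\,w(N)=1-\rho.
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem-const}
For $N\ge3$ we have
\[
\frac{\kappa_0}{N^2}\le\gs\le\min\Big\{\frac{\kappa_0}{N^2-1},\ \frac{\kappa}{N^2},\ 1-\rho\Big\},
\qquad w(N)\le5N,\qquad2<\nu<3\log2.
\]
\end{lemma}

Since $\gamma_k\le\kappa/N^2$ and $N-1+\kappa\le N$, it follows that
\begin{equation}\label{eq-step}
\gamma_kN\le\frac7{30},\qquad\gamma_k(N-1)+\kappa\theta\le(1-\gamma_k)\kappa.
\end{equation}

\subsection{A comparison principle}
Put $W^{k,i}\doteq V^{k,i}/V^*$, so that $W^{k,i}(n)=1$. Dividing \eqref{eq-alg} by $V^*(i)$ gives
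\[
W^{k+1}(i)=e^{-y_k}\min_u\Big[\omega(i,u)\sum_jq(i,j,u)W^{k,i}(j)\Big],
\]
where $\omega(i,u)\doteq e^{\delta(c(i,u)-\lambda^*)}\sum_jp(i,j,u)V^*(j)/V^*(i)$. By \eqref{eq-bellman}, $\min_u\omega(i,u)=1$. Hence
\begin{gather}
\min_u\sum_jq(i,j,u)W^{k,i}(j)\le e^{y_k}W^{k+1}(i)\le\max_u\sum_jq(i,j,u)W^{k,i}(j),\label{eq-W}\\
y_{k+1}=y_k+\gamma_kx^{k+1}(n).\label{eq-y}
\end{gather}

\begin{lemma}\label{lem-comp}
Let $f:[0,N]\to\RR$.
\begin{enumerate}
\item[(a)] Suppose that $f$ is convex and nonincreasing, $f(0)\le1$, and $e^{-y_k}f(t-1)\ge f(t)$ on $[1,N]$. If $W^k\ge f(H)$, then $W^{k+1}\ge e^{-y_k}f(H-1)$.
\item[(b)] Suppose that $f$ is concave and nondecreasing, $f(0)\ge1$, and $e^{-y_k}f(t-1)\le f(t)$ on $[1,N]$. If $W^k\le f(H)$, then $W^{k+1}\le e^{-y_k}f(H-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by induction on the state $i$. If the conclusion holds at all $j<i$, then $W^{k+1}(j)\ge f(H(j))$ for those $j$. So, for either algorithm, $W^{k,i}(j)\ge f(H(j))$ for $j<n$, and $W^{k,i}(n)\ge f(0)$. For every $u$, Jensen's inequality and Lemma~\ref{lem-H} give
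\[
\sum_jq(i,j,u)W^{k,i}(j)\ge f\Big(\sum_{j<n}q(i,j,u)H(j)\Big)\ge f(H(i)-1).
\]
Now \eqref{eq-W} yields the conclusion at $i$. Reversing the inequalities proves (b).
\end{proof}

Exponential and affine choices of $f$ give the following scalar estimates.

\begin{lemma}\label{lem-one}\leavevmode
\begin{enumerate}
\item[(a)] If $b\ge\max\{b_k,y_k\}$, then
\[
b_{k+1}\le\Big(\theta b+\frac{y_k}N\Big)^+,\qquad y_{k+1}\ge(1-\gamma_k)y_k-\gamma_k(N-1)b.
\]
\item[(b)] If $d\ge d_k$ and $d\ge(1+Nd)y_k^-$, then
\[
d_{k+1}\le\Big(\theta d+\frac{(1+Nd)y_k^--y_k^+}N\Big)^+,\qquad y_{k+1}\le(1-\gamma_k)y_k+\gamma_k(N-1)d.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem-comp}(a) with $f(t)=e^{-bt}$ gives
\[
-x^{k+1}\le y_k+b(H-1)=bH-(b-y_k)\le\Big(b-\frac{b-y_k}N\Big)H.
\]
This proves the bound on $b_{k+1}$. The first inequality, taken at state $n$, and \eqref{eq-y} prove the bound on $y_{k+1}$.

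(b) For $t\in[1,N]$, let $E\doteq e^{-y_k}(1+d(t-1))$. Since $e^{y_k}\ge1+y_k$, we have
\begin{equation}\label{eq-E}
E\le1+d(t-1)-y_kE.
\end{equation}
If $y_k<0$, the hypothesis gives $(1+y_k)(1+Nd)\ge1+(N-1)d$, and so $E\le1+Nd$ by \eqref{eq-E}. Therefore $-y_kE\le(1+Nd)y_k^--y_k^+$ whenever $E>1$, for either sign of $y_k$. Put $D\doteq d+y_k^+-(1+Nd)y_k^-\ge0$. Then \eqref{eq-E} implies
\[
E\le\max\{1,\ 1+dt-D\}\le1+(d-D/N)^+t\le1+dt.
\]
Thus Lemma~\ref{lem-comp}(b) applies to $f(t)=1+dt$ and gives
\[
W^{k+1}\le e^{-y_k}(1+d(H-1))\le1+(d-D/N)^+H.
\]
This is the bound on $d_{k+1}$. It also shows that $x^{k+1}(n)\le-y_k+(N-1)d$, which bounds $y_{k+1}$.
\end{proof}

\subsection{A global lower barrier}
For $a>0$, let $\phi_a(t)\doteq e^{-aw(t)}$. By \eqref{eq-w}, $e^{-a}\phi_a(t-1)=\phi_{\rho a}(t)$, which is the relation required by Lemma~\ref{lem-comp}. However, $\phi_a$ need not be convex. We therefore use its greatest convex minorant on $[0,\infty)$, denoted by $\psi_a$. This function is convex with values in $[0,1]$, and hence nonincreasing. It is also nonincreasing in $a$. Put
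\[
a_*\doteq\frac4{3w(N)}<1.
\]

\begin{lemma}\label{lem-psi}\leavevmode
\begin{enumerate}
\item[(a)] For $a>0$ and $t\ge1$, $e^{-a}\psi_a(t-1)\ge\psi_{\rho a}(t)\ge\psi_a(t)$.
\item[(b)] For $a\ge a_*$ and $0\le t\le N$, $\psi_a(t)\ge e^{-aw(N)t/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $s\mapsto e^a\psi_{\rho a}(s+1)$ is convex and is at most $e^a\phi_{\rho a}(s+1)=\phi_a(s)$. So it is at most $\psi_a(s)$. The second inequality is monotonicity in $a$.

(b) Let $m\doteq aw(N)\ge4/3$. The tangent to $\phi_a$ at $N$ is $T(t)\doteq e^{-m}\big(1+\nu m(1-t/N)\big)$. We have $T(0)\le1=\phi_a(0)$, because
\[
\frac{e^m-1}m\ge\frac34\big(e^{4/3}-1\big)>2.09>3\log2>\nu.
\]
Next, $\phi_a''=aw'(aw'-\mu)\phi_a$, where $w'$ is increasing and $aw'(N)=\mu m/(1-e^{-N\mu})>\mu$. So there is $t_0\in[0,N)$ such that $\phi_a$ is concave on $[0,t_0]$ and convex on $[t_0,\infty)$. By convexity, $\phi_a\ge T$ on $[t_0,\infty)$. On $[0,t_0]$ the concave function $\phi_a-T$ is nonnegative at both endpoints. Hence $\phi_a\ge T$ on $[0,\infty)$.

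Let $\chi(t)\doteq e^{-mt/N}$. Convexity of $w$ gives $\chi\le\phi_a$ on $[0,N]$. Since $\chi(N)=T(N)$ and $\nu>1$, we have $T>\chi$ immediately to the left of $N$. The function equal to $\max\{\chi,T\}$ on $[0,N]$ and to $T$ on $[N,\infty)$ is therefore convex. It is a minorant of $\phi_a$, so $\psi_a\ge\chi$ on $[0,N]$.
\end{proof}

\begin{proposition}\label{prop-barrier}
Let $a_k\doteq\max\{\rho^kR,\,y_k,\,a_*\}$. Then $W^k\ge\psi_{a_k}(H)$ for all $k\ge0$. Moreover,
\begin{align}
b_k&\le\max\Big\{5R\pi_k,\ \frac4{3N}\Big\}&&\text{if }y_k\le0,\label{eq-b-neg}\\
y_{k+1}&\ge\Big(1-(1-\rho)\frac{\gamma_k}{\gs}\Big)y_k\ge\rho y_k&&\text{if }a_k=y_k\ge a_*/\rho.\label{eq-slow}
\end{align}
\end{proposition}

\begin{proof}
We have $a_0=R$ and $W^0\ge e^{-R}\ge\phi_R(H)\ge\psi_R(H)$. Suppose that $W^k\ge\psi_{a_k}(H)$. Since $y_k\le a_k$, Lemmas~\ref{lem-psi}(a) and~\ref{lem-comp}(a) give
\begin{equation}\label{eq-next}
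W^{k+1}\ge\psi_{\rho a_k}(H).
\end{equation}
If $a_k=y_k\ge a_*/\rho$, then \eqref{eq-next} and Lemma~\ref{lem-psi}(b) give $x^{k+1}(n)\ge-\rho w(N)y_k$. Together with \eqref{eq-y} and \eqref{eq-w}, this proves \eqref{eq-slow}.

By \eqref{eq-next}, the induction is complete once we show that $a_{k+1}\ge\rho a_k$. This is clear if $a_k=\rho^kR$ or $\rho a_k\le a_*$. In the remaining case $a_k=y_k>a_*/\rho$, and \eqref{eq-slow} gives $a_{k+1}\ge y_{k+1}\ge\rho a_k$.

Finally, Lemma~\ref{lem-psi}(b) shows that $b_k\le a_kw(N)/N$. If $y_k\le0$, then $a_k=\max\{\rho^kR,a_*\}$. Since $w(N)\le5N$ and $\rho^k\le\pi_k$ by Lemma~\ref{lem-const}, we obtain \eqref{eq-b-neg}.
\end{proof}

\subsection{Excursions of the cost iterates}
We treat the two signs together. For $\sigma\in\{-1,1\}$, define
\begin{equation}\label{eq-pair}
(z_k,s_k)\doteq\begin{cases}(y_k^-,b_k),&\sigma=-1,\\(y_k^+,d_k),&\sigma=1.\end{cases}
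\end{equation}
In both cases $z_k=(\sigma y_k)^+$ and $\sigma x^{k+1}(n)\le Ns_{k+1}$. Hence \eqref{eq-y} gives
\begin{equation}\label{eq-E1}
z_{k+1}\le z_k+\frac\kappa Ns_{k+1}\qquad\text{for all }k.
\end{equation}
When $\sigma y_k\ge0$, we can apply Lemma~\ref{lem-one} with $b=b_k$ if $\sigma=-1$, and with $d=d_k$ if $\sigma=1$. Using \eqref{eq-step} as well, we obtain
\begin{equation}\label{eq-E2}
s_{k+1}\le\Big(\theta s_k-\frac{z_k}N\Big)^+,\qquad
z_{k+1}+\kappa s_{k+1}\le(1-\gamma_k)(z_k+\kappa s_k)\qquad\text{if }\sigma y_k\ge0.
\end{equation}

\begin{proposition}\label{prop-excursion}
Fix $\sigma$, $j\ge0$ and $\beta>0$. Suppose that $s_k\le\beta$ for every $k\ge j$ with $z_k>0$. Then
\[
z_k\le\max\Big\{0.52\,\beta,\ (z_j+\kappa\beta)\frac{\pi_k}{\pi_j}\Big\}\qquad\text{for all }k\ge j.
\]
\end{proposition}

\begin{proof}
Fix $k\ge j$ with $z_k>0$. If $z_j,\dots,z_k$ are all positive, the claim follows from the second inequality in \eqref{eq-E2}. Otherwise there is $r\in(j,k]$ such that $z_{r-1}=0$ and $z_r,\dots,z_k>0$. We show that $z_k\le0.52\beta$ in this case.

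By \eqref{eq-E1}, $0<z_r\le\kappa s_r/N$, and so $0<s_r\le\beta$. Suppose that $s_l=0$ for some $l\in(r,k]$, and take the first such $l$. Then $s_l=\dots=s_k=0$ by \eqref{eq-E2}, and $z_k\le z_{l-1}$ by \eqref{eq-E1}. After replacing $k$ by $l-1$, we may therefore assume that $s_r,\dots,s_k>0$.

Consider the linear map $A(s,z)\doteq(s',z')$, where $s'\doteq\theta s-z/N$ and $z'\doteq z+\kappa s'/N$. Its determinant is $\theta$. For $\xi=(s,z)$, the quadratic form
\[
Q(\xi)\doteq N\det(\xi,A\xi)=\kappa\theta s^2+\Big(1-\frac\kappa N\Big)sz+z^2
\]
therefore satisfies $Q(A\xi)=\theta Q(\xi)$. It is nondecreasing in each variable on $[0,\infty)^2$. By \eqref{eq-E1} and \eqref{eq-E2}, $(s_{l+1},z_{l+1})\le A(s_l,z_l)$ for $r\le l<k$. Thus $Q(s_{l+1},z_{l+1})\le\theta Q(s_l,z_l)$, and
\[
z_k^2\le Q(s_k,z_k)\le\theta^{k-r}Q(\beta,\kappa\beta/N)=\theta^{k-r}\kappa\beta^2.
\]
On the other hand, $s_l\le\theta^{l-r}\beta$ for $r\le l\le k$, so summing \eqref{eq-E1} gives $z_k\le\kappa\beta(1-\theta^{k-r+1})$. With $\zeta\doteq z_k/\beta$, the two bounds combine to
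\[
\zeta+\theta\zeta^2\le\kappa.
\]
Since $\theta\ge\frac23$ and $0.52+\frac23(0.52)^2>0.7$, we conclude that $\zeta<0.52$.
\end{proof}

\subsection{Local contraction}

\begin{proposition}\label{prop-local}
If $NL_k\le1/15$, then $L_{k+1}\le(1-\gamma_k)L_k$.
\end{proposition}

\begin{proof}
Write $L\doteq L_k$ and $\gamma\doteq\gamma_k$. We must show that $z_{k+1}+\kappa s_{k+1}\le(1-\gamma)L$ for both signs in \eqref{eq-pair}. If $\sigma y_k\ge0$, this follows from \eqref{eq-E2}. Suppose that $\sigma y_k=-\eta<0$, so that $\eta\le L$. Put $s\doteq L/\kappa\ge s_k$. By \eqref{eq-step},
\[
\kappa\le\kappa(1+Ns)=\kappa+NL\le\frac{23}{30}\le1-\gamma N.
\]
In particular $\eta\le(1+Ns)\eta\le s$. So Lemma~\ref{lem-one} applies with $b=s$ if $\sigma=-1$, and with $d=s$ if $\sigma=1$. In both cases it gives
\[
\kappa s_{k+1}\le\theta L+\Big(\frac1N-\gamma\Big)\eta,\qquad
\sigma y_{k+1}\le-(1-\gamma)\eta+\gamma(N-1)s.
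\]
The first inequality and $\eta\le L$ show that $\kappa s_{k+1}\le(1-\gamma)L$. Adding the two inequalities and using \eqref{eq-step}, we get
\[
\sigma y_{k+1}+\kappa s_{k+1}\le\big(\gamma(N-1)+\kappa\theta\big)s\le(1-\gamma)L.
\]
As $z_{k+1}=\max\{0,\sigma y_{k+1}\}$, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{thm-main}}\label{sec-proof}

\subsection{Damping of the oscillations}

\begin{proposition}\label{prop-round}
Under the hypotheses of Theorem~\ref{thm-main}, assume that $\sum_k\gamma_k=\infty$. Let $0<B\le\kappa/N$ and $P\ge1$. Suppose that $y_k^-\le B$ for all $k\ge j_0$, and that $L_{j_0}\le PB$. For $l=1,\dots,4$, let $j_l$ be the first index with $\pi_{j_l}\le\pi_{j_{l-1}}/(200P)$. Then, with $B'\doteq0.94B$,
\[
y_k^-\le B'\quad\text{and}\quad L_k\le5B'\qquad\text{for all }k\ge j_4.
\]
\end{proposition}

\begin{proof}
Let $k\ge j_0$, $\bar d\doteq10B/3$ and $d\doteq\max\{d_k,\bar d\}$. Then $(1+Nd)y_k^-\le B+0.7d\le d$. Lemma~\ref{lem-one}(b) gives $d_{k+1}\le d-0.3(d-\bar d)/N$. Since $\gamma_k\le0.3/N$ by \eqref{eq-step}, we obtain
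\begin{equation}\label{eq-d-track}
(d_{k+1}-\bar d)^+\le(1-\gamma_k)(d_k-\bar d)^+.
\end{equation}
Similarly, for any $k\ge0$ and $\bar b\ge0$, Lemma~\ref{lem-one}(a) with $b=\max\{b_k,\bar b\}$ gives
\begin{equation}\label{eq-b-track}
(b_{k+1}-\bar b)^+\le(1-\gamma_k)(b_k-\bar b)^+\qquad\text{if }y_k\le\bar b.
\end{equation}

At time $j_0$ we have $y_{j_0}^+\le PB$ and $b_{j_0},d_{j_0}\le PB/\kappa$. Apply, in this order, \eqref{eq-d-track}, Proposition~\ref{prop-excursion} with $\sigma=1$ and $\beta=4PB$, and \eqref{eq-b-track} with $\bar b=4PB$. This shows that $d_k$, $y_k^+$ and $b_k$ are at most $4PB$ for all $k\ge j_0$. We now improve these bounds one after another:
\begin{align*}
d_k&\le\tfrac{10}3B+\tfrac1{50}B\le3.4B&&(k\ge j_1),\\
y_k^+&\le\max\Big\{0.52\cdot3.4B,\ \frac{4PB+3.4\kappa B}{200P}\Big\}\le1.77B&&(k\ge j_2),\\
b_k&\le1.77B+\tfrac1{50}B\le1.8B&&(k\ge j_3),\\
y_k^-&\le\max\Big\{0.52\cdot1.8B,\ \frac{B+1.8\kappa B}{200P}\Big\}\le0.94B&&(k\ge j_4).
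\end{align*}
The first and third lines use \eqref{eq-d-track} from time $j_0$ and \eqref{eq-b-track} from time $j_2$. The second and fourth use Proposition~\ref{prop-excursion} from times $j_1$ and $j_3$. For $k\ge j_4$, the four bounds give $L_k\le(1.77+3.4\kappa)B=4.15B\le5B'$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm-main}}
In Steps 1--4 we assume that $\sum_k\gamma_k=\infty$, so that $\pi_k\to0$.

\smallskip\noindent\emph{Step 1: the undershoot becomes small.}
By \eqref{eq-b-neg}, Proposition~\ref{prop-excursion} applies with $\sigma=-1$, $j=0$ and $\beta=5R$. Hence $y_k^-\le5R$ for all $k$. Let $k_1$ be the first index with $\pi_{k_1}\le1/(10NR)$, and let $K$ be the first index with $\pi_K\le\pi_{k_1}/(10NR)$. By \eqref{eq-b-neg}, the same proposition applies with $j=k_1$ and $\beta=4/(3N)$. It gives
\[
y_k^-\le\max\Big\{\frac{0.52\cdot4}{3N},\ \frac{6R}{10NR}\Big\}\le\frac\kappa N\qquad\text{for all }k\ge K.
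\]

\smallskip\noindent\emph{Step 2: the error at time $K$.}
The upper bound in \eqref{eq-W}, applied to the $n$ states in turn, gives
\[
\max_ix^{k+1}(i)^+\le\max_ix^k(i)^++ny_k^-.
\]
Thus $x^k\le Z\doteq6nKR$ for $k\le K$, and so $d_K\le e^Z$. By \eqref{eq-y}, $y_k\le R+KZ\le2Z^2$ for $k\le K$. Since $b_0\le R$, \eqref{eq-b-track} then gives $b_K\le2Z^2$. As $Z^2\le e^Z$ and $y_K^-\le Z$, we conclude that $L_K\le3e^Z$.

\smallskip\noindent\emph{Step 3: convergence.}
Apply Proposition~\ref{prop-round} with $j_0=K$, $B=\kappa/N$ and $P=5Ne^Z$. Its conclusion allows us to apply it again from time $j_4$, with $B'$ in place of $B$ and with $P=5$. After $70$ applications in all, we reach an index $k_0$ with
\[
NL_{k_0}\le5\kappa(0.94)^{70}<\frac1{15}.
\]
By Proposition~\ref{prop-local} and induction, $L_{k+1}\le(1-\gamma_k)L_k$ for all $k\ge k_0$. From \eqref{eq-L} we have $\|x^k\|_\infty\le N\max\{b_k,d_k\}$. Hence, for $k\ge k_0$,
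\[
\|x^k\|_\infty+|y_k|\le\Big(\frac N\kappa+1\Big)L_k\le2NL_k\le\frac{\pi_k}{\pi_{k_0}}.
\]
This proves (ii) and the sufficiency in (i).

\smallskip\noindent\emph{Step 4: the length of the transient.}
If $\gamma_k\ge\ug$, then $\pi_k$ decreases by a factor $F>1$ within $\lceil\ug^{-1}\log F\rceil$ iterations. With absolute implied constants, $K=O(\ug^{-1}\log(NR))$. The first application of Proposition~\ref{prop-round} takes $O(\ug^{-1}(Z+\log N))$ iterations, and each of the others takes $O(\ug^{-1})$. Since $Z=6nKR$, the total is $O(nR\,\ug^{-2}\log(NR))$. This proves (iii).

\smallskip\noindent\emph{Step 5: necessity.}
Suppose that $\sum_k\gamma_k<\infty$. Put $\epsilon_k\doteq(1-\rho)\gamma_k/\gs\le1-\rho$, so that $\Pi\doteq\prod_k(1-\epsilon_k)>0$. Start from $x^0=0$ and $y_0=R\ge\max\{1,a_*/(\rho\Pi)\}$. We claim that $y_k\ge R\prod_{j<k}(1-\epsilon_j)$ for all $k$. If this holds at $k$, then $y_k\ge\max\{\rho^kR,a_*/\rho\}$. Hence $a_k=y_k$, and \eqref{eq-slow} gives the claim at $k+1$. So $y_k\ge R\Pi>0$ for all $k$, and $\lambda^k$ does not converge to $\lambda^*$. \qed

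\subsection{Proof of Corollary~\ref{cor-adaptive}}
For (i), take $N\doteq\max\{3,\|H\|_\infty\}$ and apply Theorem~\ref{thm-main} from an index after which $\gamma_k\le\gs(N)$.

For (ii), note that $m_k\le k+2$, so $\sum_k\gamma_k=\infty$. Suppose that $m_k\to\infty$. Then (i) gives $\Delta_k\le\|x^k\|_\infty+2\|x^{k+1}\|_\infty=O(\pi_k)$. Hence $\Delta_k\le m_k\pi_k$ for all large $k$, and $m_k$ stops increasing, a contradiction. So $m_k$ is eventually equal to a constant $m$, and by the rule $\Delta_k=O((1-1/m)^k)$.

Since $\delta|\lambda^{k+1}-\lambda^k|\le\Delta_k$, the pair $(\log V^k,\lambda^k)$ converges geometrically to some $(\log V,\lambda)$, and $V(n)=1$. The sweep is continuous in $(V^k,\lambda^k)$, so $(V,\lambda)$ is a fixed point of \eqref{eq-alg} for every step-size. Theorem~\ref{thm-main}, applied with this initial condition and the constant step-size $\gs(N)$, shows that $(V,\lambda)=(V^*,\lambda^*)$. \qed

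\section{Proof of Theorem~\ref{thm-sharp}}\label{sec-sharp}

The value $x^k(n)$ is not used in the next sweep, so we take $\xi=(x(1),\dots,x(n-1),y)\in\RR^n$ as the state of the algorithm. Let $g_\alpha(t)\doteq\alpha\log(1-\varepsilon+\varepsilon e^{t/\alpha})$ for $\alpha>0$, and let $g_0(t)\doteq t^+$. Define $\Phi_{\gamma,\alpha}(\xi)\doteq(x'(1),\dots,x'(n-1),y')$ by
\[
x'(i)=x(i+1)-y\ \ (i\le n-2),\qquad x'(n-1)=g_\alpha(x(n-1))-y,\qquad y'=y+\gamma(\hat x-y),
\]
where $\hat x\doteq x(1)$ for Algorithm~1 and $\hat x\doteq x'(1)$ for Algorithm~2. One iteration on $\mathcal C(n,\varepsilon)$ with step-size $\gamma$ is the map $\Phi_{\gamma,1}$, and
\begin{equation}\label{eq-scale}
\Phi_{\gamma,1}(\xi/\alpha)=\Phi_{\gamma,\alpha}(\xi)/\alpha\qquad(\alpha>0).
\end{equation}
Since $|g_\alpha-g_0|\le\alpha\,|\log\min\{\varepsilon,1-\varepsilon\}|$, the map $(\gamma,\alpha,\xi)\mapsto\Phi_{\gamma,\alpha}(\xi)$ is continuous, also at $\alpha=0$. We first construct an expanding orbit for $\alpha=0$ with step-sizes in $\{0,\og\}$, starting from
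\[
\xi^*\doteq\big(-(n-1),-(n-2),\dots,-1,\,1\big).
\]

\smallskip\noindent\emph{Step 1: an undershoot occurs.}
Iterate $\Phi_{\og,0}$ from $\xi^*$, and set $y_k\doteq1$ for $k<0$. We claim that $y_k<0$ for some $k$. Suppose not. Then $x^k(i)=-\sum_{t=1}^{n-i}y_{k-t}$ for $i<n$, by induction on $k$. For either algorithm it follows that
\begin{equation}\label{eq-delay}
y_{k+1}\le y_k-\og\sum_{t=0}^{\ell-1}y_{k-t}\qquad(k\ge0).
\end{equation}
As $\ell\ge2$, a first zero of $(y_k)$ would be followed by a negative term. So all $y_k$ are positive. Let $\varrho\doteq\limsup_ky_{k+1}/y_k\in[0,1-\og]$. For $\varrho'>\varrho$ and large $k$, we have $y_{k-t}\ge(\varrho')^{-t}y_k$ for $0\le t<\ell$. Then \eqref{eq-delay} gives $\varrho\le1-\og\sum_{t=0}^{\ell-1}(\varrho')^{-t}$. Letting $\varrho'\downarrow\varrho$, we find that $\varrho>0$ and
\[
\og\le\frac{1-\varrho}{\sum_{t=0}^{\ell-1}\varrho^{-t}}=\frac{(1-\varrho)^2}{\varrho(\varrho^{-\ell}-1)}\le\gs(\ell).
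\]
This contradicts the choice of $\og$. We stop at the first time that $y<0$.

\smallskip\noindent\emph{Step 2: the undershoot is amplified.}
Now iterate $\Phi_{0,0}$. The value $y<0$ stays fixed, and $x(n-1)$ increases by at least $|y|$ in each iteration. Hence every $x(i)$ tends to $\infty$. After sufficiently many iterations, one application of $\Phi_{\og,0}$ gives $y\ge4$. Fix the finite sequence of maps used so far, and let $Y(\xi)$ be the last coordinate of their composition applied to $\xi$. By continuity, there is $r\in(0,1)$ such that $Y\ge3$ on the ball $\mathcal B\doteq\{\xi:\|\xi-\xi^*\|_\infty\le r\}$.

\smallskip\noindent\emph{Step 3: the orbit returns to the ray through $\xi^*$.}
Iterate $\Phi_{0,0}$ again. When $y>0$, the coordinate $x(n-1)$ decreases by $y$ until it is nonpositive, and from the next iteration on it equals $-y$. After $n-2$ further iterations the state is $y\xi^*$, which is a fixed point. The number of iterations needed is bounded over the compact set of states reached from $\mathcal B$, on which $y\ge3$. We have thus found a finite sequence of step-sizes in $\{0,\og\}$ whose composition maps each $\xi\in\mathcal B$ to $Y(\xi)\xi^*$.

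\smallskip\noindent\emph{Step 4: perturbation.}
Let $\Psi_{\gamma,\alpha}$ be this composition with the zero step-sizes replaced by $\gamma$ and with $g_0$ replaced by $g_\alpha$. By uniform continuity on compact sets, there are $\ug\in(0,\og)$ and $\alpha_0>0$ such that
\[
\|\Psi_{\ug,\alpha}(\xi)-Y(\xi)\xi^*\|_\infty\le r\qquad(\xi\in\mathcal B,\ 0<\alpha\le\alpha_0).
\]
For such $\xi$ and $\alpha$, \eqref{eq-scale} gives $\Psi_{\ug,1}(\xi/\alpha)=\xi'/\alpha'$, where
\[
\xi'\doteq\Psi_{\ug,\alpha}(\xi)/Y(\xi)\in\mathcal B,\qquad\alpha'\doteq\alpha/Y(\xi)\le\alpha/3.
\]
Start the algorithm from $\xi^*/\alpha_0$ and repeat the step-size sequence periodically. By induction, $y\ge3^j(1-r)/\alpha_0$ after $j$ periods. \qed

\begin{remark}
The divergence also occurs under the restriction $\lambda^*\le\lambda^0\le\max c$ of \cite{APS26}. In $\mathcal C(n,\varepsilon)$, change the costs to $c(1)=0$, $c(n)=2M$ and $c(i)=M$ otherwise. Then $\lambda^*=M$, $V^*(1)=e^{-\delta M}$, and $V^*(i)=1$ for $i\ge2$. So $q=p$, and the recursion for $(x^k,y_k)$ is unchanged. The restriction holds for the initial error above once $M\ge1/(\delta\alpha_0)$.
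\end{remark}

\section{Concluding remarks}\label{sec-conclude}

The Jacobi-like and Gauss-Seidel-like RVI algorithms of \cite{APS26} converge globally, with a step-size bound and a rate that do not depend on the initial condition. The bound is determined by one hitting time of the twisted chain, and its leading constant is optimal.

Three questions remain open. First, Theorem~\ref{thm-sharp} uses varying step-sizes, which both \cite{APS26} and Theorem~\ref{thm-main} allow. For Algorithm~1 with a constant step-size, we have shown only that the best constant lies between $\kappa_0$ and $\pi^2/2$; see Remark~\ref{rem-constant}. Second, for Algorithm~2 our upper and lower bounds agree only as $N\to\infty$. Third, we have not tried to optimize the bound on the transient in Theorem~\ref{thm-main}(iii).

\appendix

\section{Proof of Lemma~\ref{lem-H}}

For $v\in\Usm$, let $M_v$ be the matrix $(q(i,j,v(i)))_{i,j}$ with its last column replaced by zero. The kernels $p$ and $q$ have the same zeros, so $M_v$ has spectral radius less than one by Assumption~\ref{as-main}(ii). The vector of mean hitting times is $H_v=(I-M_v)^{-1}\mathbf 1\ge\mathbf 1$. It is continuous on the compact set $\Usm$, so we may choose $v$ to maximize $\sum_iH_v(i)$. For every $v'\in\Usm$,
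\begin{equation}\label{eq-improve}
H_{v'}-H_v=\sum_{t\ge0}M_{v'}^t\big(\mathbf 1+M_{v'}H_v-H_v\big).
\end{equation}
Suppose that $1+\sum_{j<n}q(i,j,u)H_v(j)>H_v(i)$ for some $i$ and $u$. Let $v'$ be obtained from $v$ by changing $v(i)$ to $u$. Then \eqref{eq-improve} is nonnegative and nonzero, contrary to the choice of $v$. Hence $H_v$ satisfies the inequality of the lemma. Now \eqref{eq-improve} shows that $H_{v'}\le H_v$ for all $v'$, so $H=H_v$. \qed

\section{Proof of Lemma~\ref{lem-const}}

In terms of $\mu=-\log\rho$, the function maximized in the definition of $\gs$ is
\begin{equation}\label{eq-sinh}
\frac{4\sinh^2(\mu/2)}{e^{N\mu}-1}=\frac1{N^2}\cdot\frac{(N\mu)^2}{e^{N\mu}-1}\cdot\Big(\frac{\sinh(\mu/2)}{\mu/2}\Big)^2.
\end{equation}
It tends to zero at $0$ and at $\infty$, so the maximum is attained. The last factor is at least one, and hence $\gs\ge\kappa_0/N^2$. At a maximizer the logarithmic derivative vanishes, which gives
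\[
\coth(\mu/2)=\frac N{1-e^{-N\mu}}>N.
\]
Therefore $e^\mu-1<2/(N-1)\le3/N$, and in particular $\mu<\log2$.

The last factor in \eqref{eq-sinh} is at most $\cosh^2(\mu/2)<N^2/(N^2-1)$, which gives $\gs\le\kappa_0/(N^2-1)$. This factor increases with $\mu$, so it is also less than $1/(2\log^22)<1.05$. Thus $N^2\gs\le1.05\,\kappa_0<\kappa$. By \eqref{eq-w}, $\rho w(N)\ge1$, and so $\gs\le1-\rho$. Again by \eqref{eq-w},
\[
w(N)=\frac{e^\mu-1}{\gs}\le\frac{3N}{\kappa_0}\le5N.
\]
Finally, $\nu=N\mu/(1-e^{-N\mu})=\mu\coth(\mu/2)$. The function $\mu\mapsto\mu\coth(\mu/2)$ is strictly increasing, tends to $2$ at $0$, and equals $3\log2$ at $\log2$. Hence $2<\nu<3\log2$. \qed

\end{document}
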